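# Oscillation of Partial Least Squares Filter Factors: A Short Proof

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Partial least squares regression (PLS) multiplies each eigenvector component of the least squares estimate by a filter factor. Suppose that the predictor matrix has full column rank, and that PLS is stopped after $m\geqslant 1$ factors, before it reaches the least squares estimate. A theorem of Lingjærde and Christophersen, also found by Butler and Denham, says that the filter factors then form $m+1$ consecutive blocks on which they are alternately at most one and at least one. This paper gives a short, self-contained proof. We regard the PLS estimate as a least squares estimate under a single linear constraint. One computation then gives the Ritz value formula for the filter factors, and the blocks are read off from Cauchy's inequalities for a hyperplane. Repeated eigenvalues and zero Fourier coefficients need no separate treatment.

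*Key words:* filter factors, interlacing, Krylov subspace, partial least squares, Ritz values, shrinkage estimators

## 1. Introduction

When predictors are close to collinear, the least squares (LS) estimator is often replaced by a more stable one, such as PLS (Wold, 1975). Ridge regression and principal components regression never enlarge a component of the LS estimate along an eigenvector of the predictor cross-product matrix. Frank & Friedman (1993) observed that PLS can do so. The precise pattern is the main result of Lingjærde & Christophersen (2000, theorem 4), obtained independently by Butler & Denham (2000): until PLS reaches LS, a fit with $m$ factors has $m+1$ alternating blocks of filter factors.

Several proofs are known. Lingjærde & Christophersen (2000) quote a formula for the filter factors in terms of Ritz values, and a theorem saying that the Ritz values are separated by eigenvalues. Krämer (2005) reworks the argument of Butler & Denham, using unreduced tridiagonal matrices and a refined interlacing theorem. Blazère *et al.* (2014) quote results on the zeros of discrete orthogonal polynomials. Foschi (2025) uses convexity and total positivity, and also obtains a converse. The shortest earlier route known to us is the classical count of sign changes of an orthogonal polynomial (cf. Szegő, 1975, section 3.3), which Colbrook *et al.* (2026) carry out on the spectrum for the equivalent conjugate gradient method.

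The aim of this paper is to show that no separate study of the zeros is required. The Ritz value formula is usually derived by projecting onto a Krylov space. We project instead onto a hyperplane containing that space. The derivation is no longer than before, but it now exhibits the Ritz values as eigenvalues of a problem with just one dimension removed. Such eigenvalues alternate with the original ones, and the theorem follows. Throughout, the predictor matrix has full column rank, as in Lingjærde & Christophersen (2000). The complete argument consists of the proofs of theorems 1–3, and it uses only the normal equations and the spectral theorem. Section 6 compares it with earlier work.

## 2. Preliminaries

Let $y\in\mathbb R^n$ be a response vector and $X$ an $n\times p$ predictor matrix of rank $p$. Write the singular value decomposition as $X=\sum_{i=1}^p\sigma_iu_iv_i^{\mathrm T}$, and put

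$$A=X^{\mathrm T}X,\qquad g=X^{\mathrm T}y,\qquad f_i=u_i^{\mathrm T}y .$$

The matrix $A$ has orthonormal eigenvectors $v_i$ and eigenvalues $\lambda_i=\sigma_i^2$, ordered so that $\lambda_1\geqslant\cdots\geqslant\lambda_p>0$. The $f_i$ are called Fourier coefficients. In this notation $g=\sum_i\sigma_if_iv_i$ and $\hat b_{\mathrm{LS}}=\sum_i(f_i/\sigma_i)v_i$.

We take the same description of PLS as Lingjærde & Christophersen (2000), which goes back to Helland (1988). The estimate $\hat b$ with $m$ factors minimizes $\|y-Xb\|_2$ over the Krylov space

$$\mathscr K_m=\operatorname{span}\{g,Ag,\ldots,A^{m-1}g\}.$$

Let $M$ be the largest dimension attained by these spaces, which is the number of factors at which PLS reaches LS. We assume throughout that $1\leqslant m<M$, so that $g,Ag,\ldots,A^mg$ are linearly independent.

There is thus a unique polynomial $h$ of degree less than $m$ with $\hat b=h(A)g$. Define

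$$r(\lambda)=1-\lambda h(\lambda),\qquad e=X^{\mathrm T}(y-X\hat b)=g-A\hat b=r(A)g. \tag{1}$$

Since $r(0)=1$ and $\deg r\leqslant m$, linear independence gives $e\neq0$. The normal equations for $\hat b$ state that $e\perp\mathscr K_m$. In other words,

$$\mathscr K_m\subseteq\mathscr H,\qquad\text{where }\ \mathscr H=\{x\in\mathbb R^p: e^{\mathrm T}x=0\}. \tag{2}$$

Let $P$ be the orthogonal projector onto the hyperplane $\mathscr H$, and define $B:\mathscr H\to\mathscr H$ by $Bx=PAx$. Then

$$x^{\mathrm T}Bz=x^{\mathrm T}Az\qquad\text{for } x,z\in\mathscr H, \tag{3}$$

so $B$ is symmetric and positive definite. We denote its eigenvalues by $\mu_1\geqslant\cdots\geqslant\mu_{p-1}>0$.

## 3. Filter factors

Expanding $h(A)g$ in the vectors $v_i$ gives

$$\hat b=\sum_{i=1}^p\omega_i\frac{f_i}{\sigma_i}v_i,\qquad \omega_i=\lambda_ih(\lambda_i)=1-r(\lambda_i). \tag{4}$$

The numbers $\omega_i$ are the filter factors. When $f_i=0$, the expansion of $\hat b$ alone does not determine $\omega_i$. Lingjærde & Christophersen (2000) specify all $p$ factors by the formula $1-\prod_{j=1}^m(1-\lambda_i/\theta_j)$. Here the Ritz values $\theta_j$ are the eigenvalues of $V_m^{\mathrm T}AV_m$, where the columns of $V_m$ are an orthonormal basis of $\mathscr K_m$. The next result shows that their factors agree with (4) for every $i$, and that the Ritz values are eigenvalues of $B$.

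**Theorem 1**
*Let $X$ have full column rank and let $1\leqslant m<M$. There are indices $1\leqslant k_1<\cdots<k_m\leqslant p-1$ such that*

$$r(\lambda)=\prod_{j=1}^m\left(1-\frac{\lambda}{\mu_{k_j}}\right). \tag{5}$$

*The numbers $\mu_{k_1},\ldots,\mu_{k_m}$ are distinct, and they are the Ritz values.*

*Proof.* By (2), $P$ fixes $g,Ag,\ldots,A^{m-1}g$. Hence $B^kg=A^kg$ for $0\leqslant k<m$, and in particular $h(B)g=\hat b$. It follows that

$$r(B)g=g-B\hat b=P(g-A\hat b)=Pe=0. \tag{6}$$

Write $g=g_1+\cdots+g_d$, where the $g_j$ are non-zero, mutually orthogonal eigenvectors of $B$ with eigenvalues $\mu_{k_1}>\cdots>\mu_{k_d}$. By (6), each $\mu_{k_j}$ is a zero of $r$, so $d\leqslant m$. The span of the $g_j$ contains every $B^kg$, and therefore contains $\mathscr K_m$, so $d\geqslant m$. Thus $d=m$, and $r(0)=1$ gives (5). Moreover, the vectors $g_j/\|g_j\|_2$ can be taken as the columns of $V_m$, and (3) then gives $V_m^{\mathrm T}AV_m=\operatorname{diag}(\mu_{k_1},\ldots,\mu_{k_m})$. ∎

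The identity $B\hat b=g$ in (6) has a statistical meaning. It is the normal equation for least squares under the single, data-dependent constraint $e^{\mathrm T}b=0$.

## 4. Location of the Ritz values

To locate the Ritz values we now need only Cauchy's inequalities (see e.g. Parlett, 1998, chapter 10). These hold for any symmetric matrix and any hyperplane. We include the usual proof for completeness.

**Theorem 2** (Cauchy)
*For $k=1,\ldots,p-1$ we have $\lambda_k\geqslant\mu_k\geqslant\lambda_{k+1}$.*

*Proof.* Let $z_1,\ldots,z_{p-1}$ be orthonormal eigenvectors of $B$ for $\mu_1,\ldots,\mu_{p-1}$. The dimensions of $\operatorname{span}\{z_1,\ldots,z_k\}$ and $\operatorname{span}\{v_k,\ldots,v_p\}$ add up to $p+1$, so these spaces share a unit vector $x$. By (3), $\mu_k\leqslant x^{\mathrm T}Ax\leqslant\lambda_k$. Likewise, a unit vector $x$ common to $\operatorname{span}\{z_k,\ldots,z_{p-1}\}$ and $\operatorname{span}\{v_1,\ldots,v_{k+1}\}$ gives $\lambda_{k+1}\leqslant x^{\mathrm T}Ax\leqslant\mu_k$. ∎

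## 5. Shrinkage pattern of PLS

### 5.1. An example

A small case shows how the two theorems fit together. Take $A=\operatorname{diag}(15,9,7,1)$, $g=(1,1,1,1)^{\mathrm T}$ and $m=2$. Then $r(\lambda)=(1-\lambda/13)(1-\lambda/3)$, and $e$ is proportional to $(1,-1,-1,1)^{\mathrm T}$. The eigenvalues of $B$ are $13$, $8$ and $3$, one in each gap of the spectrum of $A$. The Ritz values are the first and third of these, so $k_1=1$ and $k_2=3$. Cutting after positions 1 and 3 gives the blocks $\{1\}$, $\{2,3\}$, $\{4\}$, and indeed

$$(\omega_1,\omega_2,\omega_3,\omega_4)=\tfrac1{13}(5,21,21,5).$$

Cauchy's inequalities for the subspace $\mathscr K_2$ itself would give only $7\leqslant\theta_1\leqslant15$ and $1\leqslant\theta_2\leqslant9$. These bounds allow both Ritz values to lie in $(7,9)$, in which case there would be no oscillation. The passage to the hyperplane is what excludes this.

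### 5.2. The oscillation theorem

The following is theorem 4 of Lingjærde & Christophersen (2000), with the cases of even and odd $m$ written as one.

**Theorem 3**
*Let $X$ have full column rank and let $1\leqslant m<M$. The sequence $1,\ldots,p$ can be cut into non-empty consecutive blocks $I_1,\ldots,I_{m+1}$, numbered from left to right, such that for $i\in I_j$*

$$\omega_i\leqslant1\ \text{ if } m+1-j \text{ is even},\qquad \omega_i\geqslant1\ \text{ if } m+1-j\text{ is odd}.$$

*Proof.* Take $k_1,\ldots,k_m$ from theorem 1, put $k_0=0$ and $k_{m+1}=p$, and let $I_j=\{k_{j-1}+1,\ldots,k_j\}$. These sets are non-empty because $k_0<k_1<\cdots<k_{m+1}$. By theorem 2, the factor $1-\lambda_i/\mu_{k_l}$ is non-positive if $i\leqslant k_l$ and non-negative if $i>k_l$. For $i\in I_j$, the first case occurs exactly for $l=j,\ldots,m$. Hence (4) and (5) give $(-1)^{m+1-j}(1-\omega_i)\geqslant0$. ∎

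This completes the proof. Theorem 3 and corollary 1 of Lingjærde & Christophersen (2000) follow at once.

**Corollary 1**
*Under the assumptions of theorem 3:*

(a) *$\omega_p\leqslant1$, while $\omega_1\geqslant1$ for odd $m$ and $\omega_1\leqslant1$ for even $m$.*

(b) *The inequality $\omega_i\geqslant1$ holds for at least $\lfloor(m+1)/2\rfloor$ indices, one of which is at least $m$.*

(c) *The inequality $\omega_i\leqslant1$ holds for at least $\lfloor m/2\rfloor+1$ indices.*

*Proof.* For (a), note that $p\in I_{m+1}$ and $1\in I_1$. For (b) and (c), count the blocks of each parity, and note that $k_m\in I_m$ and $k_m\geqslant m$. ∎

### 5.3. Strict inequalities

Theorem 3 leaves open whether a whole block could consist of directions in which PLS and LS agree. The following supplement, which is not needed above, rules this out. It uses the secular function for a hyperplane constraint (Golub, 1973). The same conclusion follows from the sign count in Colbrook *et al.* (2026).

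**Theorem 4**
*Under the assumptions of theorem 3, each block constructed in its proof contains an index $i$ with $f_i\neq0$ and $\omega_i\neq1$.*

*Proof.* Put $e_i=v_i^{\mathrm T}e=\sigma_if_ir(\lambda_i)$ and $S=\{i:e_i\neq0\}$. The set $S$ is non-empty, and we must show that it meets every block. Write $\theta_j=\mu_{k_j}$, and note that $\lambda_i\neq\theta_j$ for $i\in S$. Let $F(t)=\sum_{i\in S}e_i^2/(\lambda_i-t)$. The polynomial $q_j(\lambda)=r(\lambda)/(\lambda-\theta_j)$ has degree $m-1$, so (2) gives

$$F(\theta_j)=e^{\mathrm T}q_j(A)g=0,\qquad j=1,\ldots,m.$$

Now $F$ is strictly increasing between consecutive poles, positive to the left of all poles, and negative to the right of all poles. With $\theta_0=\infty$ and $\theta_{m+1}=-\infty$, each interval $(\theta_j,\theta_{j-1})$, $j=1,\ldots,m+1$, must therefore contain some $\lambda_i$ with $i\in S$. By theorem 2, this index satisfies $k_{j-1}<i\leqslant k_j$. ∎

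## 6. Final remarks

The ingredients of the proof have precedents. With the projector onto $\mathscr K_m$ in place of $P$, the computation in theorem 1 is essentially the usual derivation of the Ritz value formula (see Phatak & de Hoog, 2002; Krämer, 2005, proposition 19). The hyperplane corresponds to a familiar device for tridiagonal matrices, namely deleting an interior row and column so that the matrix splits into two blocks (see e.g. Hill & Parlett, 1992). Indeed, $e$ is proportional to the $(m+1)$th Lanczos vector. The contribution here is to obtain this hyperplane directly from the PLS normal equations and to derive the product formula on it.

In comparison with the proofs in the PLS literature, this removes the tridiagonal reduction, the theory of unreduced matrices and the quoted separation theorems for Ritz values or orthogonal polynomials. The blocks are also non-empty by construction, since their endpoints are distinct indices and not points on the real line.

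The closest competitor is the sign count. There one writes the normal equations as weighted sums over the spectrum and sets aside the indices where the weight or $r$ vanishes. A test polynomial then shows, by contradiction, that $r$ changes sign at least $m$ times, and the intermediate value theorem locates its zeros. To reach the filter factors as Lingjærde & Christophersen (2000) define them, one must finally identify those zeros with the Ritz values. Our proof retains only this last step, carried out on $\mathscr H$, and replaces the others by Cauchy's inequalities. The saving over the sign count thus comes from proving the formula and the oscillation together. If one forgoes the link with Ritz values and also counts the proof of Cauchy's inequalities, the two arguments are of similar length.

We have treated only the position of the filter factors relative to one. The bounds on their size in theorems 5–7 of Lingjærde & Christophersen (2000) are separate results and are not reproved here.
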